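\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\I{\mathbb{I}}
\def\ee{\mathrm{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{\bf Squaring the Degree: The Stationary Distribution of Accelerated Bayesian Structure Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Birth-death search for Gaussian graphical models is commonly accelerated by a closed-form approximation, due to Mohammadi, Massam and Letac, to a ratio of $G$-Wishart normalizing constants. We ask which distribution on graphs the search converges to when this approximation is its only source of error. It has been suggested that the error leads to sparser graphs. We prove that it favours denser graphs and that it reinforces itself. Suppose there are $p$ nodes, no data, and a prior with expected degree $k$, where $k\to\infty$ and $k=p^{o(1)}$. Then the stationary graph agrees, up to a vanishing fraction of its edges, with an Erd\H{o}s--R\'enyi graph of expected degree $c_\delta k^2$. The constant is explicit and equals $\pi/32$ for the usual shape $\delta=3$. We also prove a nonvanishing bias for the uniform prior, and a quadratic inflation for bounded-degree priors with arbitrary standardized data of fixed sample size. The main tool is a sharp inequality valid for every graph: under the $G$-Wishart distribution with identity scale, the reciprocal variances of the edge entries sum to at most $2p$.
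\end{abstract}

\section{Introduction}

A Gaussian graphical model encodes conditional independence through the zeros of a precision matrix. Bayesian methods for learning these zeros are valued because they return a distribution over graphs. With the conjugate $G$-Wishart prior (Roverato, 2002), each move of a search over graphs involves an intractable ratio of prior normalizing constants.

Mohammadi, Massam and Letac (2023), henceforth MML, replace this ratio by a quotient of two gamma functions. Their formula depends on the graph only through the number of paths of length two between the endpoints of the edge being changed. It became the default in the package \textsf{BDgraph} (Mohammadi and Wit, 2019). MML study the error for one edge of a given graph, and conclude that the resulting search might lead to sparser graphs.

A search, however, chooses the graphs on which the formula is evaluated, and those graphs are shaped by its earlier errors. We therefore ask: \emph{what is the stationary distribution of the accelerated search?}

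To illustrate the answer, take the shape $\delta=3$, a prior with independent edges and expected degree $k$, and no data. An exact search returns the prior. We prove that, for large $k$ and many more nodes, the accelerated search returns graphs of average degree
\[
(1+o(1))\,\frac{\pi}{32}\,k^2 .
\]
Heuristically, on a sparse graph of large degree $x$ the formula overstates the odds of each edge by the factor $\sqrt{\pi x/32}$, so the degree settles where $x=k\sqrt{\pi x/32}$. There are two difficulties in proving this. The process is not reversible, and nothing guarantees in advance that it visits homogeneous graphs. We deal with them by proving inequalities that hold for all graphs and are tight enough to force homogeneity.

The paper is organized as follows. Section \ref{sec:model} defines the process and reviews earlier work. Section \ref{sec:ratio} relates the ratio to the variance of one entry of the precision matrix. Sections \ref{sec:sum} and \ref{sec:sparse} contain the two main results, and Section \ref{sec:other} treats dense priors and data. The longer proofs are in the Supplementary Materials.

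In Theorem \ref{thm:sum}, we bound sums over the edges of an arbitrary graph, for an arbitrary scale matrix. The bound on reciprocal variances has the optimal constant.

In Theorem \ref{thm:sparse}, we identify the stationary distribution for sparse priors. Theorem \ref{thm:dense} shows that a bias persists under the uniform prior used by MML. Theorem \ref{thm:data} shows that quadratic inflation also occurs in the presence of data.

\section{Structure learning with the closed-form ratio}\label{sec:model}

Let $G=(V,E)$ be a graph on $p$ nodes. Let $P_G$ be the cone of positive definite matrices whose off-diagonal entries vanish outside $E$. For $\delta>2$ and $\Omega\succ0$, the $G$-Wishart distribution $W_G(\delta,\Omega)$ has density
\[
I_G(\delta,\Omega)^{-1}\,|K|^{(\delta-2)/2}\exp\{-\tr(K\Omega)/2\},\qquad K\in P_G .
\]
For $e=\{i,j\}\in E$, write $K_e=K_{ij}$, let $G^{-e}$ be the graph without $e$, and let $d_e$ be the number of common neighbours of $i$ and $j$. Put
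\begin{equation}\label{eq:defs}
\rho_e(\delta,\Omega)=\frac{I_{G^{-e}}(\delta,\Omega)}{I_G(\delta,\Omega)},\qquad
a_d=\frac{\Gamma(\frac{\delta+d}{2})}{2\sqrt\pi\,\Gamma(\frac{\delta+d+1}{2})}
=\E\big[(2\pi\chi^2_{\delta+1+d})^{-1/2}\big].
\end{equation}
The approximation of MML is $\rho_e(\delta,\I_p)\approx a_{d_e}$. Throughout, $\delta$ is fixed, constants may depend on it, and $\ee$ is Euler's number.

\subsection{The accelerated birth-death process}

We take the priors $P(G)\propto\omega^{|E|}$ and $K\mid G\sim W_G(\delta,\I_p)$. The uniform prior is the case $\omega=1$. Let $\mathbf X$ be an $n\times p$ data matrix and $S=\mathbf X^\top\mathbf X$. The posterior odds of an edge are
\begin{equation}\label{eq:odds}
\frac{P(G\mid\mathbf X)}{P(G^{-e}\mid\mathbf X)}
=\frac{\omega\,\rho_e(\delta,\I_p)}{\rho_e(\delta+n,\I_p+S)},
\end{equation}
and the approximation replaces them by
\begin{equation}\label{eq:lambda}
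\lambda_e(G)=\frac{\omega\,a_{d_e}}{\rho_e(\delta+n,\I_p+S)} .
\end{equation}
The \emph{accelerated process} is the continuous-time Markov chain with transitions
\[
G^{-e}\to G\ \text{ at rate }\min\{1,\lambda_e(G)\},\qquad
G\to G^{-e}\ \text{ at rate }\min\{1,1/\lambda_e(G)\}.
\]
It is irreducible. We denote its stationary distribution by $\nu$ and its expected average degree by $\bar k=2\,\E_\nu|E|/p$.

\begin{remark}
This is the search of Mohammadi and Wit (2015) and MML with the precision matrix integrated out. Their implementation carries $K$ along and resamples it. Integrating it out isolates the effect of the closed form: with \eqref{eq:odds} in place of \eqref{eq:lambda}, the distribution $\nu$ would be exactly the posterior.
\end{remark}

\subsection{Existing results}

\textbf{Exact constants:} Atay-Kayis and Massam (2005) express $I_G$ as an expectation, and Uhler et al.\ (2018) give a general formula involving nested series. Wong et al.\ (2024) obtain tractable expressions for further classes of graphs.

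\textbf{Error for one edge:} MML prove that $\rho_e(\delta,\I_p)\le a_{d_e}$. They give a lower bound when the paths between the endpoints of $e$ are disjoint, and treat other graphs through a normal approximation.

\textbf{Error of the search:} van den Boom et al.\ (2022) point out that \textsf{BDgraph} does not leave the posterior invariant. They measure the discrepancy numerically, and they use the closed form inside a delayed-acceptance scheme. Gehrmann and Tjelmeland (2026) note that the deviation caused by approximate constants is hard to assess. General perturbation bounds (Alquier et al., 2016) are informative when the transition rates change little, which fails here. We know of no earlier description of $\nu$.

\textbf{Related inequalities:} Foster's (1949) theorem bounds the sum of the effective resistances of the edges of a graph by the number of nodes. Csikv\'ari and Szegedy (2018, Lemma 6.2) prove a bound of this kind for the deterministic precision matrix of a Gaussian field with prescribed edge correlations. They deduce that a formula exact on trees can fail on graphs of large girth. Theorem \ref{thm:sum} has a similar form, but concerns a different quantity and has a different proof.

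\subsection{The direction of the bias}

In their conclusion, MML read $\rho_e(\delta,\I_p)\le a_{d_e}$ as favouring $G^{-e}$. The prior ratio is in the numerator of \eqref{eq:odds}, so the inequality in fact favours $G$.

\begin{proposition}\label{prop:direction}
If $n=0$, then $G\sim\nu$ can be coupled with a graph $G_0$ drawn from the prior so that $G\supseteq G_0$. For any data and $p\ge4$, the accelerated process is not reversible.
\end{proposition}

\begin{proof}
If $n=0$, then $\lambda_e\ge\omega$. So births are at least as fast, and deaths at most as fast, as in the process with $\lambda_e\equiv\omega$. Running both processes with common clocks preserves inclusion.

For the second claim, start from the path $3$--$2$--$4$--$1$. Adding $\{1,2\}$ and then $\{1,3\}$ uses the factors $a_1,a_1$. The opposite order uses $a_0,a_2$, and the other factors in \eqref{eq:lambda} have the same product. The sequence $a_d$ is proportional to $\int_\R(1+t^2)^{-(\delta+1+d)/2}dt$, so $a_1^2<a_0a_2$ by Cauchy--Schwarz. Kolmogorov's criterion therefore fails.
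\end{proof}

\section{The ratio as a density at zero}\label{sec:ratio}

By its definition, $\rho_e$ is the density at zero of $K_e$ under $W_G(\delta,\Omega)$. This density is continuous by \eqref{eq:shift} below. Write $v_e=\Var(K_e)$. The next lemma shows that, for the identity scale and large $v_e$, the ratio is close to the value $(2\pi v_e)^{-1/2}$ given by a normal density, uniformly over all graphs.

\begin{lemma}\label{lem:ratio}
Let $K\sim W_G(\delta,\I_p)$. Then $K_{ii}\sim\chi^2_{\delta+\deg i}$ for every node $i$. For $e=\{i,j\}\in E$,
\begin{itemize}
\item[(a)] $\rho_e\le a_{d_e}$;
\item[(b)] $\delta+1+d_e\le v_e\le\delta+\deg i$ and $\E K_e^4\le3(\delta+1+\deg i)^2$;
\item[(c)] $\beta_e:=2\pi\rho_e^2v_e$ satisfies $1\le\beta_e\le1+Cv_e^{-1/6}$, where $C$ depends only on $\delta$.
\end{itemize}
\end{lemma}

The proof is in Section \ref{app:ratio}. Part (a) and the use of normal scale mixtures are due to MML. Part (c) rests on a concentration bound for the mixing variable.

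\section{The ratio summed over the edges}\label{sec:sum}

\begin{theorem}\label{thm:sum}
Let $G$ be any graph, $\delta>2$, $\Omega\succ0$ and $K\sim W_G(\delta,\Omega)$. For $U\subseteq V$, let $E(U)$ be the set of edges with both endpoints in $U$. Then
\begin{equation}\label{eq:sum}
\sum_{e=\{i,j\}\in E(U)}\frac{1}{\Omega_{ii}\Omega_{jj}\,v_e}\le2|U|,\qquad
\sum_{e=\{i,j\}\in E(U)}\frac{\rho_e^2}{\Omega_{ii}\Omega_{jj}}\le\frac{\ee}{\pi}|U| .
\end{equation}
For every $\delta$, the constant $2$ is best possible.
\end{theorem}

\textbf{Proof.} See Section \ref{app:sum}. We perturb the edge entries by a Gaussian matrix and restore positivity by increasing the diagonal. The entropy gained cannot exceed the cost of this increase, which is bounded by the following lemma, proved in Section \ref{app:sdp}.

\begin{lemma}\label{lem:sdp}
For a symmetric matrix $M$ with zero diagonal, let
\[
N(M)=\min\{\tr T:\ T\text{ diagonal},\ T+M\succeq0\}.
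\]
If the entries $M_{ij}\sim N(0,\sigma_{ij}^2)$, $i<j$, are independent, then
\[
\E N(M)\le2\sum_i\Big(\sum_{j\ne i}\sigma_{ij}^2\Big)^{1/2}.
\]
\end{lemma}

\begin{remark}
The accuracy measure $I_1/I_2$ of MML equals $\rho_e(\delta,\I_p)/a_{d_e}$. For $\delta=3$ we have $a_0=1/4$. On any triangle-free graph of average degree $x$, Theorem \ref{thm:sum} then bounds the root mean square of $I_1/I_2$ over the edges by $5.3/\sqrt x$.
\end{remark}

In the absence of short cycles there is a matching bound in the other direction, proved in Section \ref{app:girth}.

\begin{proposition}\label{prop:girth}
Let $K\sim W_G(\delta,\I_p)$, $\tau>0$ and $L\in\{1,2,\dots\}$. Suppose that the subgraph induced by $U$ has no cycle of length at most $2L+1$. With $D_i=\delta+1+\deg i$,
\[
\sum_{e\in E(U)}v_e\le\Big(\frac18+\frac1{2L}\Big)\sum_{i\in U}(D_i+2\tau)^2+\frac{3}{2\tau^2}\sum_{i\in U}D_i^3 .
\]
\end{proposition}

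\section{The stationary distribution for sparse priors}\label{sec:sparse}

Let $\omega=k/p$, so that the prior expected degree is asymptotic to $k$ when $k=o(p)$. Define
\begin{equation}\label{eq:Delta}
\Delta=\frac{\pi}{2}a_0^2k^2=\frac18\left(\frac{\Gamma(\frac\delta2)}{\Gamma(\frac{\delta+1}2)}\right)^2k^2 .
\end{equation}

\begin{theorem}\label{thm:sparse}
Let $n=0$ and $\omega=k/p$, where $p\to\infty$ and $1\le k=p^{o(1)}$.
\begin{itemize}
\item[(a)] We have $\bar k\ge(1-o(1))\Delta/\ee$. In particular this holds for fixed $k$.
\item[(b)] If $k\to\infty$, then $\bar k=(1+o(1))\Delta$. Moreover, $G\sim\nu$ can be coupled with a graph having independent edges of odds $\Delta/p$ so that the expected number of pairs on which they differ is $o(p\Delta)$.
\end{itemize}
\end{theorem}

\textbf{Proof.} See Section \ref{app:sparse}. Let $\xi$ be the birth rate of a random pair, divided by $\Delta/p$. In the limit, Theorem \ref{thm:sum} gives $\E\xi^{-1}\le1$ and Proposition \ref{prop:girth} gives $\E\xi^3\le\E\xi^2$. Together these force $\xi=1$.

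\medskip
The results of Section \ref{sec:sum} concern edges that are present, whereas $\xi$ concerns edges that are absent. To pass between them, define for $e\in E$ the stationary birth and death flows
\[
Q^+(G,e)=\nu(G^{-e})\min\{1,\lambda_e(G)\},\qquad Q^-(G,e)=\nu(G)\min\{1,1/\lambda_e(G)\}.
\]
By stationarity they have the same total mass $m\le\E_\nu|E|$. Put $\ell=\log(a_0/a_{d_e})$. Since $1\le a_d/a_{d+1}\le a_d/a_{d+2}=1+1/(\delta+d)$, we have $0\le\ell\le d_e$. The next lemma uses the entropy production of Schnakenberg (1976) to show that the two flows nearly agree when triangles are rare.

\begin{lemma}\label{lem:flow}
For any data, and with sums running over pairs $(G,e)$,
\[
\Big(\sum_{d_e=0}|Q^+-Q^-|\Big)^2\le m\sum_{d_e\ge1}\ell\,\min\{Q^-,\ee^{\ell}Q^+\}.
\]
The same holds for the process restricted to graphs with a given bound on the degrees.
\end{lemma}

\begin{proof}
Let $\Phi(G)=|E|\log(\omega a_0)+\log I_G(\delta+n,\I_p+S)-\log\nu(G)$. Then $\Phi(G)-\Phi(G^{-e})=\log(Q^+/Q^-)+\ell$. The stationary drift of $\Phi$ is zero, so
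\[
\sum(Q^+-Q^-)\big(\log(Q^+/Q^-)+\ell\big)=0 .
\]
A term is negative only if $Q^+<Q^-<\ee^\ell Q^+$, and it is then at least $-\ell Q^-$. A term with $d_e=0$ is at least $2(Q^+-Q^-)^2/(Q^++Q^-)$. The claim follows from Cauchy--Schwarz and $\sum(Q^++Q^-)=2m$.
\end{proof}

\section{The stationary distribution for dense priors and with data}\label{sec:other}

For dense priors most pairs have many common neighbours, which the closed form does take into account. A bias remains nevertheless.

\begin{theorem}\label{thm:dense}
Let $n=0$ and fix $\omega>0$. Then $\liminf_{p\to\infty}\bar k/p>\omega/(1+\omega)$. In particular, under the uniform prior the expected edge density exceeds $1/2$ by a positive constant for all large $p$.
\end{theorem}

With data, we restrict the prior to graphs of maximum degree at most $k_{\max}$ and suppress the births that would violate this bound.

\begin{theorem}\label{thm:data}
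Fix $n\ge1$, $k\ge1$ and an integer $k_{\max}\ge k^2$, and let $\omega=k/p$. For each $p$, take any data with $S_{ii}\le n$ for all $i$. Then
\[
\liminf_{p\to\infty}\bar k\ge\frac{\Delta}{4(1+n)^2}.
\]
In contrast, if $k\ge k_0(\delta,n)$, the posterior probability that the average degree exceeds $3k$ tends to zero.
\end{theorem}

The proofs are in Sections \ref{app:dense} and \ref{app:data}.

\section{Conclusion}

The closed-form ratio overstates the odds of an edge, and on sparse graphs of large degree the overstatement grows like the square root of the degree. Within a search this feedback turns a prior expected degree $k$ into the degree $\Delta$ of \eqref{eq:Delta}. Since $\Delta\sim k^2/(4\delta)$ as $\delta\to\infty$, a larger fixed shape reduces the constant but does not change the exponent.

Our results on $\nu$ concern the process with $K$ integrated out, and Theorems \ref{thm:sparse}--\ref{thm:data} are asymptotic in $p$. They do not conflict with the good edge rankings reported by MML, where the sample size is comparable to $p$. We have not determined the limiting density in Theorem \ref{thm:dense} or the best dependence on $n$ in Theorem \ref{thm:data}.

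\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIALS}\end{center}
\appendix

\section{Proof of Lemma \ref{lem:ratio}}\label{app:ratio}

Let $W=V\setminus\{i,j\}$, and let $A,B\subseteq W$ be the sets of neighbours of $i$ and $j$ in $W$. Write $\R^A$ for the vectors supported on $A$. Put $y=K_W^{-1/2}K_{Wi}$ and $z=K_W^{-1/2}K_{Wj}$, and let $\Theta$ be the $2\times2$ Schur complement of $K_W$ in $K$. Then $|K|=|K_W||\Theta|$ and
\begin{equation}\label{eq:schur}
K_{ii}=\Theta_{11}+|y|^2,\qquad K_{jj}=\Theta_{22}+|z|^2,\qquad K_e=\Theta_{12}+y^\top z .
\end{equation}
Substituting in the density shows that $\Theta$ is independent of $(K_W,y,z)$ and is Wishart with $\delta+1$ degrees of freedom, as in Roverato (2002). Thus $\Theta_{11}\sim\chi^2_{\delta+1}$ and $\Theta_{12}\mid\Theta_{11}\sim N(0,\Theta_{11})$. It also shows that, given $K_W$, the vectors $y$ and $z$ are independent standard normal vectors in the subspaces $K_W^{-1/2}\R^A$ and $K_W^{-1/2}\R^B$. Hence $K_{ii}\sim\chi^2_{\delta+\deg i}$, which is also clear for an isolated node.

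Let $P_A,P_B$ be the orthogonal projections onto these subspaces, and let $c_l\in[0,1]$ be the cosines of their principal angles. There are at most $\deg i-1$ cosines, and $d_e$ of them equal $1$. Conditioning on $(\Theta_{11},K_W,y)$ shows that $K_e$ is a mixture of $N(0,\mathcal V)$ laws, where
\[
\mathcal V=\Theta_{11}+|P_By|^2=\Theta_{11}+\sum_lc_l^2Z_l^2
\]
and the $Z_l$ are independent standard normals, independent of $(\Theta,K_W)$. Therefore
\begin{equation}\label{eq:Y}
\rho_e=\E(2\pi\mathcal V)^{-1/2},\qquad v_e=\E\mathcal V=\delta+1+\E Y,\qquad Y=\sum_lc_l^2=\tr(P_AP_B).
\end{equation}
The variable $\mathcal V$ lies stochastically between $\chi^2_{\delta+1+d_e}$ and $\chi^2_{\delta+\deg i}$. This proves (a) and (b). Jensen's inequality gives $\beta_e\ge1$.

To bound $\Var Y$ we use the inequality of Brascamp and Lieb (1976): for a density proportional to $\exp(-\varphi)$ on an open convex set, with $\nabla^2\varphi\succ0$,
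\[
\Var f\le\E\big[\nabla f^\top(\nabla^2\varphi)^{-1}\nabla f\big].
\]
Here the Hessian in a direction $H$ is $\frac{\delta-2}{2}\|K^{-1/2}HK^{-1/2}\|_F^2$. The matrix $J=K_W^{-1/2}H_WK_W^{-1/2}$ is a compression of $K^{-1/2}HK^{-1/2}$ by an isometry, so the Hessian is at least $\frac{\delta-2}{2}\|J\|_F^2$.

Replacing $K$ by $K+tH$ amounts to keeping the two subspaces fixed and using the inner product with matrix $(\I+tJ)^{-1}$. The derivative at $t=0$ of the orthogonal projection $P$ onto a fixed subspace is $-PJ(\I-P)$. So the derivative of $Y$ is at most $2\|J\|_F\|P_AP_B\|_F=2\|J\|_F\sqrt Y$ in absolute value. It follows that $\Var Y\le\frac{8}{\delta-2}\E Y$, and
\[
\Var\mathcal V=2(\delta+1)+2\,\E\sum_lc_l^4+\Var Y\le C_1v_e,\qquad C_1=2+\frac8{\delta-2}.
\]
For $x\ge1/2$ we have $x^{-1/2}\le1+|x-1|$. By the inequalities of H\"older and Chebyshev,
\[
\sqrt{\beta_e}=\E(\mathcal V/v_e)^{-1/2}\le1+\sqrt{C_1/v_e}+\sqrt{v_e}\,\big(\E\Theta_{11}^{-3/2}\big)^{1/3}(4C_1/v_e)^{2/3}.
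\]
The last expectation is finite because $\delta+1>3$. This proves (c). \qed

\section{Proof of Lemma \ref{lem:sdp}}\label{app:sdp}

We smooth $N$ by a barrier of the kind used by Batson et al.\ (2012) and Allen-Zhu et al.\ (2015). The bound is suggested by the free-probability formula of Lehner (1999). For related interpolation and potential arguments, see Bandeira et al.\ (2023) and Kathuria (2026).

For a vector $c$ with positive entries, define
\[
\Psi(M,c)=\min\big\{\tr T+\tr[\diag(c)(T+M)^{-1}]:\ T\text{ diagonal},\ T+M\succ0\big\}.
\]
The objective has a positive definite Hessian in $T$, and it diverges at infinity and at the boundary. Hence the minimizer is unique and smooth in $(M,c)$. The objective is jointly convex in $(T,M)$, so $\Psi$ is convex in $M$. Also $\Psi\ge N$ and $\Psi(0,c)=2\sum_i\sqrt{c_i}$.

At the minimizer, put $R=(T+M)^{-1}$ and $X=R\diag(c)R\succ0$. The first-order condition is $X_{ii}=1$. Write $\partial_e$ for the derivative in the symmetric entry $M_e$, where $e=\{i,j\}$. Then
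\[
\partial_e\Psi=-2X_{ij}\in(-2,2),\qquad \partial_{c_i}\Psi=R_{ii}\le c_i^{-1/2},
\]
where the last bound follows from $c_iR_{ii}^2\le X_{ii}$. We claim that
\begin{equation}\label{eq:heat}
0\le\partial_e^2\Psi\le2(\partial_{c_i}\Psi+\partial_{c_j}\Psi).
\end{equation}
Let $H$ equal $\left(\begin{smallmatrix}\eta&1\\1&\eta\end{smallmatrix}\right)$ on the block $\{i,j\}$ and zero elsewhere. When $M_e$ increases by $t$, increasing $T_{ii}$ and $T_{jj}$ by $t\eta$ gives an upper bound for $\Psi$ that is tight at $t=0$. Comparing second derivatives gives $\partial_e^2\Psi\le2\tr(R\,HXH)$.

With $x=X_{ij}$, the only nonzero block of $HXH$ has eigenvalues $(1\pm\eta)^2(1\pm x)$. By convexity, $s=(1+x)^{-1/2}+(1-x)^{-1/2}\ge2$. Choose $\eta$ so that $1\pm\eta=2(1\pm x)^{-1/2}/s$. Both eigenvalues then equal $4/s^2\le1$. Hence $\tr(R\,HXH)\le R_{ii}+R_{jj}$, which is \eqref{eq:heat}.

Now let $w_i=\sum_{j\ne i}\sigma_{ij}^2$, fix $\varepsilon>0$, and put $c_i(t)=(1-t)w_i+\varepsilon$. The derivatives above are bounded along this path, so Gaussian integration by parts gives
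\[
\frac{d}{dt}\E\Psi(\sqrt tM,c(t))=\frac12\sum_e\sigma_e^2\,\E\partial_e^2\Psi-\sum_iw_i\,\E\partial_{c_i}\Psi\le0 .
\]
Therefore $\E N(M)\le\E\Psi(M,c(1))\le\Psi(0,c(0))=2\sum_i\sqrt{w_i+\varepsilon}$. Let $\varepsilon\to0$. \qed

\section{Proof of Theorem \ref{thm:sum}}\label{app:sum}

Replacing $K_{ij}$ by $\sqrt{\Omega_{ii}\Omega_{jj}}K_{ij}$, we may assume that $\Omega_{ii}=1$ for all $i$. Let $F\subseteq E(U)$, and let $\phi$ be the marginal density of $(K_e)_{e\in F}$. Identify $M\in\R^F$ with a symmetric matrix supported on $U$. If $T$ is diagonal and $T+M\succeq0$, the translation $K\mapsto K+T+M$ maps $P_G$ into itself and does not decrease the determinant. Integrating out the other coordinates gives
\begin{equation}\label{eq:shift}
\phi(x+M)\ge\phi(x)\exp\Big\{-\frac12N(M)-\sum_{e\in F}\Omega_eM_e\Big\},\qquad x,M\in\R^F .
\end{equation}
Since $N(M)\le2\sum_e|M_e|$, every such marginal density is positive and has a Lipschitz logarithm.

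Take $F=E(U)$ and order its edges. Let $h$ denote differential entropy, and put
\[
\sigma_e^2=2\pi\ee\,\exp\{-2h(K_e)\}.
\]
We use the triangular map of Knothe (1957). Let $M_e(x)$ be the $N(0,\sigma_e^2)$ quantile function applied to the conditional distribution function of $x_e$ given the earlier coordinates. For $x\sim\phi$, the $M_e(x)$ are independent $N(0,\sigma_e^2)$ variables. The derivative $J_e=\partial M_e/\partial x_e>0$ is the conditional density of $x_e$ divided by the normal density at $M_e$. Conditioning reduces entropy, so
\begin{equation}\label{eq:jac}
\E\log J_e\ge\tfrac12\log(2\pi\ee\sigma_e^2)-h(K_e)=\log\sigma_e^2 .
\end{equation}
For $t>0$, the map $x\mapsto x+tM(x)$ is triangular, and each of its coordinates is an increasing bijection of $\R$ in the corresponding variable. Successive substitutions give
\[
1=\int\phi(x+tM(x))\prod_e(1+tJ_e(x))\,dx .
\]
Apply \eqref{eq:shift} and Jensen's inequality, and use $\E M_e=0$. This yields
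\[
\frac t2\,\E N(M)\ge\sum_e\E\log(1+tJ_e)\ge\sum_e\log(1+t\sigma_e^2).
\]
The second step uses \eqref{eq:jac} and the fact that $u\mapsto\log(1+t\ee^u)$ is convex and increasing. Divide by $t$ and let $t\to0$. Lemma \ref{lem:sdp} and Cauchy--Schwarz give
\[
\sum_e\sigma_e^2\le\frac12\E N(M)\le\Big(2|U|\sum_e\sigma_e^2\Big)^{1/2},
\qquad\text{so}\qquad\sum_e\sigma_e^2\le2|U| .
\]

The normal law maximizes entropy for a given variance, so $\sigma_e^2\ge1/v_e$. This gives the first inequality in \eqref{eq:sum}. Marginals of log-concave densities are log-concave (Pr\'ekopa, 1973). A log-concave density $f$ on $\R$ has entropy at most $1-\log\sup f$ (Bobkov and Madiman, 2011, Proposition I.2). Hence $\sigma_e^2\ge2\pi\rho_e^2/\ee$, which gives the second inequality.

For optimality, take $\Omega=\I_p$ and $r$-regular graphs whose degree and girth both tend to infinity. Proposition \ref{prop:girth} with $\tau=r^{3/4}$ shows that the average of $v_e$ over the $rp/2$ edges is at most $(1+o(1))r/4$. By convexity, $\sum_e1/v_e\ge(2-o(1))p$. \qed

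\section{Proof of Proposition \ref{prop:girth}}\label{app:girth}

The argument is a weighted bound of Alon--Boppana type; compare Hoory (2005). Fix $K$ and work in the subgraph induced by $U$. For a node $i$, and for $j$ either a neighbour of $i$ or a dummy symbol, define
\[
s^{(0)}_{i\to j}=K_{ii}+\tau,\qquad
s^{(l+1)}_{i\to j}=K_{ii}+\tau-\sum_{u\sim i,\,u\ne j}K_{iu}^2/s^{(l)}_{u\to i}.
\]
Balls of radius $L$ induce trees. So for $l\le L$, the number $s^{(l)}_{i\to j}$ is a Schur complement in a principal submatrix of $K+\tau\I$, and is at least $\tau$.

Put $w_e=K_e^2\mathbf 1\{|K_e|\le\tau\}$ and
\[
t_i^{(0)}=K_{ii}+2\tau,\qquad t_i^{(l+1)}=t_i^{(0)}-\sum_{u\sim i}w_{iu}/t_u^{(l)} .
\]
By induction, $t_i^{(l)}\ge s_{i\to j}^{(l)}\ge\tau$ for $l\le L$, because the additional term $u=j$ is at most $\tau^2/\tau$. A second induction shows that $t_i^{(l)}$ is nonincreasing in $l$. Using $x+1/x\ge2$, we obtain for $l<L$
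\begin{align*}
2\sum_ew_e&\le\sum_it_i^{(l)}\sum_{u\sim i}\frac{w_{iu}}{t_u^{(l)}}
=\sum_it_i^{(l)}\big(t_i^{(0)}-t_i^{(l+1)}\big)\\
&\le\sum_i\Big[\tfrac14\big(t_i^{(0)}\big)^2+t_i^{(0)}\big(t_i^{(l)}-t_i^{(l+1)}\big)\Big].
\end{align*}
Averaging over $l=0,\dots,L-1$ gives $\sum_ew_e\le(\frac18+\frac1{2L})\sum_i(K_{ii}+2\tau)^2$.

Now take expectations. By Lemma \ref{lem:ratio}, we have $\E K_{ii}^2\le D_i^2$ and
\[
v_e-\E w_e\le\E K_e^4/\tau^2\le3(D_i^2+D_j^2)/(2\tau^2).
\]
Summing the last bound over the edges completes the proof. \qed

\section{Proof of Theorem \ref{thm:sparse}}\label{app:sparse}

\textbf{Step 1: degrees and short cycles.} By \eqref{eq:lambda} and \eqref{eq:Delta},
\begin{equation}\label{eq:rate}
\lambda_e\le\frac2p\sqrt{\Delta v_e/\beta_e},\qquad\text{with equality if }d_e=0 .
\end{equation}
Since $v_e\le\delta+p$ and $\beta_e\ge1$, we have $\lambda_e<1$ for all graphs once $p$ is large. Every edge then dies at rate $1$ and is born at rate $\lambda_e$.

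The law $\nu$ is invariant under relabelling the nodes. Let $\deg$ be the degree of node $1$ and $\Lambda$ the total birth rate at that node. By Lemma \ref{lem:ratio}(b), $\Lambda\le2\sqrt{\Delta(\delta+1+\deg)}$. Balancing the flows into and out of $\{\deg\le x\}$ gives
\[
(x+1)\,\nu(\deg=x+1)\le2\sqrt{\Delta(\delta+1+x)}\;\nu(\deg=x).
\]
So these probabilities at least halve at each step beyond $x=16(\delta+1)\Delta$. Since $\Delta$ is bounded below, every moment of $\deg/\Delta$ is bounded. By a union bound, every moment of the maximum degree $D$ is at most $p^{o(1)}$.

Let $C_r$ be the number of cycles of length $r$. Each such cycle is destroyed at rate $r$. It is created by closing one of at most $pD^{r-1}$ paths. Hence, for fixed $r$,
\begin{equation}\label{eq:cycles}
r\,\E C_r\le\E\big[2D^{r-1}\sqrt{\Delta(\delta+1+D)}\big]\le p^{o(1)} .
\end{equation}
Since $\sum\ell\,Q^-\le3\,\E C_3$, Lemma \ref{lem:flow} gives
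\begin{equation}\label{eq:close}
\sum_{d_e=0}|Q^+-Q^-|\le p^{1/2+o(1)} .
\end{equation}

\textbf{Step 2: a random pair.} Draw $G\sim\nu$ and, independently, a uniform pair of nodes $e$. If $e\notin E$, evaluate $\lambda_e,\rho_e,v_e,\beta_e$ in the graph $G^{+e}$ obtained by adding $e$, and put $\xi=p\lambda_e/\Delta$. If $e\in E$, put $\xi=0$. Total births and deaths balance, so
\begin{equation}\label{eq:kbar}
\bar k=(1-1/p)\,\Delta\,\E\xi .
\end{equation}
By \eqref{eq:rate}, Lemma \ref{lem:ratio}(b) and Step 1, every moment of $\xi$ is bounded.

Let $\mathcal A$ be the event that the two nodes are not adjacent and have no common neighbour. Then $P(\mathcal A^c)\le\E\deg^2/(p-1)\to0$. On $\mathcal A$,
\begin{equation}\label{eq:xi}
\xi^2=\frac{4v_e}{\Delta\beta_e}=\frac{2}{\pi\Delta\rho_e^2}.
\end{equation}
For any function with $0\le g(G,e)\le p^{o(1)}$, the bound \eqref{eq:close} yields
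\begin{equation}\label{eq:transfer}
\E\big[\xi\,g(G^{+e},e);\mathcal A\big]\le\frac{2}{(p-1)\Delta}\,\E_\nu\sum_{f\in E}g(G,f)+o(1).
\end{equation}
Indeed, the left side equals $\frac{2}{(p-1)\Delta}\sum_{d_e=0}Q^+g$, and the expectation on the right equals $\sum Q^-g$.

\textbf{Step 3: the lower bound.} Apply \eqref{eq:transfer} to $g=\pi\Delta\rho_e^2/2$ and to $g=\Delta/(4v_e)$, both of which are $O(\Delta)$. Theorem \ref{thm:sum} and \eqref{eq:xi} give
\begin{equation}\label{eq:inverse}
\E[\xi^{-1};\mathcal A]\le\ee+o(1),\qquad\E[(\beta_e\xi)^{-1};\mathcal A]\le1+o(1).
\end{equation}
The first bound and Cauchy--Schwarz give $\E\xi\ge1/\ee-o(1)$. With \eqref{eq:kbar}, this proves (a).

From now on let $k\to\infty$. Pass to any subsequence along which $\xi$ converges in law, and call the limit $\xi_\infty$. By \eqref{eq:inverse}, $\xi_\infty>0$ almost surely. On $\mathcal A$ we have $v_e\ge\Delta\xi^2/4$, so $v_e\to\infty$ in probability. Lemma \ref{lem:ratio}(c) then gives $\beta_e\to1$ in probability. By Fatou's lemma and \eqref{eq:inverse},
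\begin{equation}\label{eq:lower}
\E\xi_\infty^{-1}\le1 .
\end{equation}

\textbf{Step 4: the upper bound.} Fix $L$, and let $U$ be the set of nodes lying on no cycle of length at most $2L+1$. By \eqref{eq:cycles}, $\E|V\setminus U|\le p^{o(1)}$. The edges outside $E(U)$ contribute at most $\sum_{i\notin U}\deg i\,(\delta+\deg i)$ to $\sum_fv_f$. By Cauchy--Schwarz and Step 1, this has expectation $o(p\Delta^2)$. Proposition \ref{prop:girth} with $\tau=\Delta^{3/4}$ therefore gives
\begin{equation}\label{eq:varsum}
\frac{8}{(p-1)\Delta^2}\,\E_\nu\sum_{f\in E}v_f\le\Big(1+\frac4L\Big)\frac{\E\deg^2}{\Delta^2}+o(1).
\end{equation}

The stationary drifts of $\deg$ and $\deg^2$ vanish. Thus $\E\Lambda=\E\deg$ and $\E[\Lambda(2\deg+1)]=\E[\deg(2\deg-1)]$, so $\E\deg^2=\E[(\Lambda+1)\deg]$. By the inequalities of Cauchy--Schwarz and Minkowski,
\[
\|\deg\|_2\le\|\Lambda\|_2+1\le\Delta\|\xi\|_2+1 .
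\]
Apply \eqref{eq:transfer} to $g=\min\{4v_e/\Delta,b\}$ for a constant $b$. Using \eqref{eq:xi}, \eqref{eq:varsum} and the bounded moments of $\xi$, we get
\[
\E\big[\xi_\infty\min\{\xi_\infty^2,b\}\big]\le(1+4/L)\,\E\xi_\infty^2 .
\]
Letting $b,L\to\infty$ gives $\E\xi_\infty^3\le\E\xi_\infty^2\le(\E\xi_\infty^3)^{2/3}$. Hence $\E\xi_\infty\le\|\xi_\infty\|_3\le1$.

Together with \eqref{eq:lower}, this gives $\E(\xi_\infty+\xi_\infty^{-1}-2)\le0$, so $\xi_\infty=1$ almost surely. The subsequence was arbitrary, so $\E|\xi-1|\to0$. By \eqref{eq:kbar}, $\bar k=(1+o(1))\Delta$.

\textbf{Step 5: the coupling.} Run the accelerated process together with the process in which each pair is born at rate $\Delta/p$ and dies at rate $1$. Let common edges die simultaneously. Let pairs absent from both graphs be born simultaneously at the smaller of their two rates.

Take a stationary law of this finite joint chain. Its marginals are $\nu$ and the law with independent edges of odds $\Delta/p$. Disagreements are created at expected total rate at most $\binom p2\frac\Delta p\,\E|\xi-1|=o(p\Delta)$, and each is removed at rate at least $1$. Their expected number is therefore $o(p\Delta)$. \qed

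\section{Proof of Theorem \ref{thm:dense}}\label{app:dense}

We keep the notation of Section \ref{app:ratio}. Put $A'=A\setminus B$ and $B'=B\setminus A$. Let $T_e$ be the number of triples in $A'\times B'\times A'$ that form a triangle.

\begin{lemma}\label{lem:dense}
There is $c>0$, depending only on $\delta$, such that $v_e\ge\delta+1+d_e+c\,T_e^3/p^8$ under $W_G(\delta,\I_p)$.
\end{lemma}

\begin{proof}
Let $W'=W\setminus(A\cup B)$, and let $\Xi$ be the Schur complement of $K_{W'}$ in $K_{A'\cup B'\cup W'}$. Give $\R^W$ the inner product $K_W^{-1}$. After projecting out $\R^{A\cap B}$, the coordinate vectors indexed by $A'\cup B'$ have Gram matrix $\Xi^{-1}$. A positive definite matrix with two blocks has the same canonical correlations as its inverse, as one sees by normalizing the diagonal blocks and taking a singular value decomposition. Hence
\[
Y-d_e=\|H\|_F^2,\qquad H=\Xi_{A'A'}^{-1/2}\,\Xi_{A'B'}\,\Xi_{B'B'}^{-1/2},
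\]
and $H$ is a contraction. Each diagonal block of $\Xi$ is dominated by the corresponding block of $K$. H\"older's inequality for three Schatten $6$-norms gives $\|\Xi_{A'B'}\|_F^2\le(\tr K^3)^{2/3}(Y-d_e)^{1/3}$. Therefore
\begin{equation}\label{eq:holder}
\big(\E\|\Xi_{A'B'}\|_F^2\big)^3\le(\E\tr K^3)^2\,(\E Y-d_e).
\end{equation}

We first bound $\E\tr K^3$. Fix a node $u$, let $K'=K_{V\setminus u}$, and let $x$ be the off-diagonal part of column $u$. As in Section \ref{app:ratio}, given $K'$ the vector $K'^{-1/2}x$ is standard normal in a subspace. So $\E[x^\top K'x]\le\E\tr K'^2$. Since
\[
(K^3)_{uu}=K_{uu}^3+2K_{uu}|x|^2+x^\top K'x,
\]
the moment bounds of Lemma \ref{lem:ratio} give $\E(K^3)_{uu}=O(p^3)$. Thus $\E\tr K^3=O(p^4)$.

Next let $f$ be an edge between $A'$ and $B'$, and apply the decomposition \eqref{eq:schur} to $f$ in place of $e$. It gives $\Xi_f=\Theta_{12}+y^\top\Pi z$, where $\Pi$ is the orthogonal projection onto $K_{V\setminus f}^{-1/2}\R^{V\setminus(f\cup W')}$. Let $P_1,P_2$ project onto the subspaces carrying $y$ and $z$. Then $\E\Xi_f^2\ge\E\|P_1\Pi P_2\|_F^2$. This is at least the dimension of the intersection of the three ranges, which is the number of common neighbours of the endpoints of $f$ outside $W'$. Summing over $f$ gives $\E\|\Xi_{A'B'}\|_F^2\ge T_e$. The lemma follows from \eqref{eq:holder} and \eqref{eq:Y}.
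\end{proof}

Put $q=\omega/(1+\omega)$, and couple $G\supseteq G_0$ as in Proposition \ref{prop:direction}. If the theorem fails, then along a subsequence $G$ has on average only $o(p^2)$ more edges than $G_0$.

Let $e$ be an independent uniform pair. The count $T_e$ does not depend on whether $e$ is present. By Chebyshev's inequality, $T_e(G_0)/p^3\to q^6(1-q)^3$ in probability. Each additional edge affects $O(p^3)$ five-tuples of nodes, so $\E|T_e(G)-T_e(G_0)|=o(p^3)$.

Evaluate $v_e$ and $\lambda_e$ in $G$, with $e$ added if necessary. By Lemma \ref{lem:dense}, there is $c'>0$ such that $v_e\ge\delta+1+d_e+c'p$ with probability tending to one. By \eqref{eq:defs} and Jensen's inequality, $a_d\ge(2\pi(\delta+1+d))^{-1/2}$. Thus
\[
\frac{\lambda_e}{\omega}=\frac{a_{d_e}}{\rho_e}\ge\Big(\frac{v_e}{\beta_e(\delta+1+d_e)}\Big)^{1/2}.
\]
Since $d_e\le p$, Lemma \ref{lem:ratio}(c) gives a constant $\omega'>\omega$ such that $P(\lambda_e\ge\omega')\to1$. Stationarity requires
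\[
\E[\min\{1,\lambda_e\};e\notin E]=\E[\min\{1,1/\lambda_e\};e\in E].
\]
In the limit, $(1-q)\min\{1,\omega'\}\le q\min\{1,1/\omega'\}$. This says that $\omega'\le\omega$, a contradiction. \qed

\section{Proof of Theorem \ref{thm:data}}\label{app:data}

Put $\delta^*=\delta+n$ and $\Omega=\I_p+S$, and write $\rho_e=\rho_e(\delta^*,\Omega)$. Constants may depend on $\delta,n,k,k_{\max}$.

\textbf{Step 1: the flows nearly agree.} By homogeneity, $\tr(K\Omega)\sim\chi^2_{\delta^*p+2|E|}$ under $W_G(\delta^*,\Omega)$. Since $\Omega\succeq\I_p$, we have $\E\tr K\le(\delta^*+k_{\max})p$. Call an edge $\{i,j\}$ of $G$ \emph{heavy} if $\E(K_{ii}+K_{jj})>t$. Every admissible graph has at most $Cp/t$ heavy edges.

In \eqref{eq:schur}, the matrix $\Theta$ is still independent of the remaining variables. Its density is proportional to $|\Theta|^{(\delta^*-2)/2}\exp\{-\tr(\Theta\,\Omega_{\{i,j\}})/2\}$, and $\I_2\preceq\Omega_{\{i,j\}}\preceq(1+2n)\I_2$. Hence the density of $\Theta_{12}$ on $[-t,t]$ is at least some $2\psi(t)>0$, uniformly in the data. Also $|y^\top z|\le(K_{ii}+K_{jj})/2$. By Markov's inequality, $\rho_e\ge\psi(t)$ whenever $e$ is not heavy.

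An admissible graph has at most $pk_{\max}^2$ pairs with a common neighbour. Using $Q^-$ for the heavy edges and $Q^+$ for the others,
\[
\sum_{d_e\ge1}\min\{Q^-,Q^+\}\le\frac{Cp}{t}+\frac{k_{\max}^2ka_0}{\psi(t)} .
\]
As $t$ is arbitrary, this sum is $o(p)$. Since $\ell\le k_{\max}$ and $m=O(p)$, Lemma \ref{lem:flow} gives $\sum_{d_e=0}|Q^+-Q^-|=o(p)$.

Theorem \ref{thm:sum} with $U=e$ shows that $\rho_e$ is bounded. With $U=V$ it then gives
\begin{equation}\label{eq:data}
\sum_{d_e=0}Q^+\rho_e^2\le\frac{\ee}{\pi}(1+n)^2p+o(p).
\end{equation}

\textbf{Step 2: the lower bound.} Let $\mathcal P$ be the set of admissible pairs $(G,e)$ with $d_e=0$ and $\lambda_e\le1$. A graph has at least $p-2|E|/k_{\max}$ nodes of degree below $k_{\max}$, and only $O(p)$ pairs at distance at most two. Pairs with $\lambda_e>1$ have $Q^+=\nu(G^{-e})$, so their total weight is at most $m=O(p)$. By Jensen's inequality,
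\[
\sum_{\mathcal P}\nu(G^{-e})\ge\tfrac12p^2(1-\bar k/k_{\max})^2-O(p).
\]
On $\mathcal P$ we have $Q^+\rho_e=\nu(G^{-e})ka_0/p$. Apply Cauchy--Schwarz to $\sum_{\mathcal P}Q^+\rho_e$, using \eqref{eq:data} and $m\le\bar kp/2$. The result is
\[
\bar k\ge\frac{\Delta}{\ee(1+n)^2}\Big(1-\frac{\bar k}{k_{\max}}\Big)^4-o(1).
\]
For $\delta>2$ we have $a_0\le1/\pi$, so $\Delta\le k_{\max}/(2\pi)$. Thus either $\bar k\ge\Delta/\ee$, or $\bar k/k_{\max}\le1/(2\pi\ee)$ and $(1-\bar k/k_{\max})^4>\ee/4$. The first assertion follows in both cases.

\textbf{Step 3: the posterior.} Up to a common factor, the marginal likelihood of $G$ is $\E[|K|^{n/2}\exp\{-\tr(KS)/2\}]$ with $K\sim W_G(\delta,\I_p)$. For the empty graph it is at least $c^p$, where $c=c(\delta,n)>0$. For a graph of average degree $x$ we have $\tr K\sim\chi^2_{(\delta+x)p}$, so it is at most
\[
\E(\tr K/p)^{np/2}\le(\delta+n+x)^{np/2}.
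\]
The graphs of average degree $x$ have total weight $\sum\omega^{|E|}\le(\ee k/x)^{xp/2}$. For $x\ge3k$, their posterior probability is therefore at most
\[
\big[c^{-2}(\ee/3)^x(\delta+n+x)^n\big]^{p/2}.
\]
This is at most $2^{-p}$ once $k\ge k_0(\delta,n)$. There are at most $p^2$ values of $x$, which proves the second assertion. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Allen-Zhu, Z., Z. Liao, and L. Orecchia (2015). Spectral sparsification and regret minimization beyond matrix multiplicative updates. \emph{Proc. 47th ACM STOC}, 237--245.
\item Alquier, P., N. Friel, R. Everitt, and A. Boland (2016). Noisy Monte Carlo: convergence of Markov chains with approximate transition kernels. \emph{Stat. Comput.} 26, 29--47.
\item Atay-Kayis, A. and H. Massam (2005). A Monte Carlo method for computing the marginal likelihood in nondecomposable Gaussian graphical models. \emph{Biometrika} 92, 317--335.
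\item Bandeira, A. S., M. T. Boedihardjo, and R. van Handel (2023). Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234, 419--487.
\item Batson, J., D. A. Spielman, and N. Srivastava (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 1704--1721.
\item Bobkov, S. and M. Madiman (2011). The entropy per coordinate of a random vector is highly constrained under convexity conditions. \emph{IEEE Trans. Inform. Theory} 57, 4940--4954.
\item Brascamp, H. J. and E. H. Lieb (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 366--389.
\item Csikv\'ari, P. and B. Szegedy (2018). On Sidorenko's conjecture for determinants and Gaussian Markov random fields. arXiv:1801.08425.
\item Foster, R. M. (1949). The average impedance of an electrical network. In \emph{Reissner Anniversary Volume}, 333--340.
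\item Gehrmann, M. and H. Tjelmeland (2026). Sparsifying transform priors in Gaussian graphical models. arXiv:2601.08596.
\item Hoory, S. (2005). A lower bound on the spectral radius of the universal cover of a graph. \emph{J. Combin. Theory Ser. B} 93, 33--43.
\item Kathuria, T. (2026). A walk from free probability to matrix discrepancy I: Matrix Spencer. arXiv:2609.18914.
\item Knothe, H. (1957). Contributions to the theory of convex bodies. \emph{Michigan Math. J.} 4, 39--52.
\item Lehner, F. (1999). Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.} 121, 453--486.
\item Mohammadi, R., H. Massam, and G. Letac (2023). Accelerating Bayesian structure learning in sparse Gaussian graphical models. \emph{J. Amer. Statist. Assoc.} 118, 1345--1358. arXiv:1706.04416.
\item Mohammadi, A. and E. C. Wit (2015). Bayesian structure learning in sparse Gaussian graphical models. \emph{Bayesian Anal.} 10, 109--138.
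\item Mohammadi, R. and E. C. Wit (2019). BDgraph: An R package for Bayesian structure learning in graphical models. \emph{J. Stat. Softw.} 89(3), 1--30.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.
\item Roverato, A. (2002). Hyper inverse Wishart distribution for non-decomposable graphs and its application to Bayesian inference for Gaussian graphical models. \emph{Scand. J. Statist.} 29, 391--411.
\item Schnakenberg, J. (1976). Network theory of microscopic and macroscopic behavior of master equation systems. \emph{Rev. Mod. Phys.} 48, 571--585.
\item Uhler, C., A. Lenkoski, and D. Richards (2018). Exact formulas for the normalizing constants of Wishart distributions for graphical models. \emph{Ann. Statist.} 46, 90--118.
\item van den Boom, W., A. Beskos, and M. De Iorio (2022). The G-Wishart weighted proposal algorithm: efficient posterior computation for Gaussian graphical models. \emph{J. Comput. Graph. Statist.} 31, 1215--1224.
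\item Wong, C., G. Moffa, and J. Kuipers (2024). A new way to evaluate G-Wishart normalising constants via Fourier analysis. arXiv:2404.06803.
\end{list}

\end{document}
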